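# A Single Counterexample for Incremental PCA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Toledo showed that five incremental principal components analysis (IPCA) algorithms, including Frequent Directions, can return a subspace orthogonal to the dominant one, however large the spectral gap. They used different matrices for different algorithms. We prove their theorem with one matrix and one short induction. On our matrix, one algorithm never moves and the other four simply keep the directions of the last $k$ columns. The same idea defeats the three heuristics that they proposed, one of them with high probability rather than with certainty. We also give a short proof of a stronger form of their projection bound for Tunable Shrinkage, for a sketch initialized on exactly $k$ columns. Throughout, arithmetic is exact and the number of columns used for initialization is fixed in advance.

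**Keywords:** Principal Components Analysis, Streaming Algorithms, Frequent Directions, Counterexamples

## 1 Introduction

An IPCA algorithm reads the columns $a_1,\dots,a_n$ of a matrix $A\in\mathbb{R}^{m\times n}$ once, in order, and maintains an $m$-by-$k$ sketch $B$. Its goal is for the range of $B$ to nearly contain the $\bar k\le k$ dominant left singular vectors of $A$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$ and $A_{\bar k}$ for its best rank-$\bar k$ approximation.

One might expect the task to be easy when the gap $\sigma_{\bar k}/\sigma_{\bar k+1}$ is large. The main theorem of Halpern and Toledo [8, Theorem 1] says that five standard algorithms can fail completely even then. Their paper reports that the algorithms are handled by different matrices, and it refers to Halpern's thesis [7] for the proof. We have not been able to examine that proof, so our comparison with it rests on the description in [8].

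The closest earlier argument that we know is due to Ghashami and Phillips [6, Section 1.1]; see also [4]. They fill the sketch with $k$ long vectors and then repeat a shorter, orthogonal one, which Basic IPCA discards every time. This does not carry over to algorithms that shrink the sketch, because the long vectors wear down and the repeated one gets in. Kacham and Woodruff [9] point out that the Frobenius-norm guarantee of Frequent Directions does not imply recovery of the top singular vector. Price and Xun [13] prove lower bounds for mergeable summaries, and show that a variant of Oja's algorithm does recover that vector under a polylogarithmic gap.

Two ingredients of our construction are old. Streams of coordinate vectors turn matrix sketching into frequency counting [5,11,12], and a request that returns just after its eviction is a standard hard input in paging [14]. What we add is to make the column norms *increase slowly*. The newest column is then always the longest, so the oldest one is always evicted, regardless of the amount of shrinkage. We never need to compute a singular value of the sketch, and no ties occur.

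Section 2 recalls the algorithms. Our contributions, in Sections 3 and 4, are: (1) a proof of the impossibility theorem using one matrix for all five algorithms, (2) an extension of that theorem to the heuristics of [8], and (3) a short proof of a sharper version of the other theorem in [8], for initialization on exactly $k$ columns.

## 2 The IPCA Framework

We use the framework of [8], in exact arithmetic. An algorithm is specified by a *filter* $f$, a *reweighter* $g:\mathbb{R}^{k+1}\to\mathbb{R}^k$, and a fixed integer $t_0\ge k$.

1. The columns of $B_{t_0}$ are the $k$ leading left singular vectors of $[a_1\ \cdots\ a_{t_0}]$, each multiplied by its singular value.
2. For $t=t_0,\dots,n-1$, let $w=f(B_t,a_{t+1})$. Let $s_1\ge\dots\ge s_{k+1}$ and $u_1,\dots,u_{k+1}$ be the singular values and left singular vectors of $[B_t\ \ w]$. Set $B_{t+1}=[u_1\ \cdots\ u_k]\operatorname{diag}(g(s))$.

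The output is $B=B_n$, together with the orthonormal basis $U=[u_1\ \cdots\ u_k]$ from the last step.

Let $p$ be the orthogonal projection of an incoming column $a$ onto the range of the sketch. There are three filters:

- $f_{\rm ID}$ returns $a$.
- $f_{\rm Brand}$ returns $p$ if the sketch has rank $k$, and $a$ otherwise.
- $f_{\rm truncate}$ returns $p$ if $\|a-p\|<\tau$, and $a$ otherwise, where $\tau>0$ is a threshold.

The reweighters are given, for $i=1,\dots,k$, by

$$
g_{\rm ID}(s)_i=s_i,\qquad g_{\rm decay}(s)_i=\lambda s_i,\qquad g_{r\text{-eva}}(s)_i=\sqrt{s_i^2-s_{k+1}^2/r},
$$

where $0<\lambda<1$ and $1\le r<\infty$. The case $r=1$ is denoted $g_{\rm eva}$.

The five algorithms in the impossibility theorem are Basic IPCA $(f_{\rm ID},g_{\rm ID})$ [2,3,15], Frequent Directions $(f_{\rm ID},g_{\rm eva})$ [11], Brand's methods $(f_{\rm Brand},g_{\rm ID})$ and $(f_{\rm truncate},g_{\rm ID})$ [2], and the decay method $(f_{\rm ID},g_{\rm decay})$ [10]. The pair $(f_{\rm ID},g_{r\text{-eva}})$ is Tunable Shrinkage [8].

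We need only one property of the reweighters. Call $g$ *order preserving* if

$$
s_1>\dots>s_{k+1}>0\quad\Longrightarrow\quad s_1\ge g(s)_1>\dots>g(s)_k>0 .
$$

It is immediate from the formulas that all the reweighters above are order preserving.

## 3 The Error Metric and the Impossibility Result

The subspace reconstruction error of [8] is

$$
E_{\rm recon}(\bar k,A,U)=\frac{\|A_{\bar k}-UU^TA_{\bar k}\|_F}{\|A_{\bar k}\|_F}.
$$

It attains its largest possible value, 1, exactly when $U^TA_{\bar k}=0$. The following theorem contains [8, Theorem 1].

**Theorem 1.** *Let $M>0$ and $\tau>0$, and let $1\le\bar k\le k\le t_0$ be integers. There is a matrix $A$ with $\sigma_{\bar k}/\sigma_{\bar k+1}>M$ on which $E_{\rm recon}(\bar k,A,U)=1$ for $(f_{\rm Brand},g_{\rm ID})$, and also for $(f_{\rm ID},g)$ and $(f_{\rm truncate},g)$ with every order-preserving $g$.*

*Proof.* We may assume that $M\ge1$. Let $N=\lfloor 4M^2\rfloor+1$, and consider the list of coordinate vectors

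$$
\underbrace{*\ \cdots\ *}_{t_0}\quad
\underbrace{e_1\ \cdots\ e_{\bar k}\ \ \overbrace{*\ \cdots\ *}^{k}}_{\text{repeated }N\text{ times}} .
$$

The *stars* stand for $e_{\bar k+1},e_{\bar k+2},\dots,e_m$, each used exactly once. Let $n$ be the length of the list, and let $a_t$ be its $t$th vector multiplied by $\tau(1+t/n)$.

Each column of $A$ has one nonzero entry, so the rows are orthogonal and their norms are the singular values. The first $\bar k$ rows have norm at least $\tau\sqrt N>2\tau M$, and the others have norm in $(\tau,2\tau]$. Hence the gap exceeds $M$, and the range of $A_{\bar k}$ is spanned by $e_1,\dots,e_{\bar k}$. It therefore suffices to show that the columns of the final sketch are nonzero multiples of stars.

For $f_{\rm ID}$ and $f_{\rm truncate}$, we claim that for all $t\ge t_0$:

> **(W)** The columns of $B_t$ are nonzero multiples of $a_t,a_{t-1},\dots,a_{t-k+1}$, in this order. Their norms are strictly decreasing and at most $\|a_t\|$.

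If a matrix has orthogonal columns with distinct positive norms, then these norms are its singular values and the normalized columns are its left singular vectors, uniquely up to sign. Applied to the first $t_0$ columns of $A$, this gives (W) for $t=t_0$.

Suppose that (W) holds for $t$. Any $k+1$ consecutive vectors in the list are distinct, so $a_{t+1}$ is orthogonal to the columns of $B_t$. Its norm exceeds $\tau$, so both filters return $w=a_{t+1}$. The columns of $[B_t\ \ w]$ are thus orthogonal with distinct positive norms, and $w$ is the longest. The update moves $w$ to the front, drops the last column of $B_t$, and rescales the $k$ remaining columns by $g$. Since $g$ is order preserving, (W) holds for $t+1$. The list ends with $k$ stars, so (W) for $t=n$ is what we need.

For $(f_{\rm Brand},g_{\rm ID})$, the initial sketch consists of nonzero multiples of $k$ stars, and every later column is orthogonal to them. So $w=0$ at every step, and the sketch never changes, except for signs. $\square$

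The matrix does not depend on $\lambda$ or $r$, and $\tau$ only sets its scale. All its columns have the same norm to within a factor of 2, so the failure is not caused by outliers of large norm.

The number of rows cannot be reduced by much. Let $t_0=k$ and $M\ge1$, so that our matrix has $m=\bar k+k+kN\le7kM^2$ rows. For every input, Frequent Directions satisfies

$$
\|AA^T-BB^T\|_2\le\frac{\|A-A_{\bar k}\|_F^2}{k+1-\bar k}
$$

[5, Theorem 1.1, with $\ell=k+1$]. If $E_{\rm recon}=1$, then $B$ is orthogonal to the top left singular vector of $A$, so the left-hand side is at least $\sigma_1^2$. The right-hand side is at most $m\sigma_{\bar k+1}^2/(k+1-\bar k)$. Any counterexample for Frequent Directions with gap larger than $M$ therefore has $m>(k+1-\bar k)M^2$. For $\bar k\le k/2$, ours is within a constant factor of this.

## 4 The Heuristics of Halpern and Toledo

Halpern and Toledo responded to their impossibility result with three heuristics, for which they left reconstruction bounds open. The first, Tunable Shrinkage, is already covered by Theorem 1. It does satisfy a projection bound [8, Theorem 2], which is the last assertion of the next theorem. Our proof is a trace form of the usual analysis of Frequent Directions. The telescoping sum is Liberty's [11], and charging the loss to the tail of $A$ comes from [1,5,6].

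**Theorem 2.** *Run Tunable Shrinkage with $t_0=k$ and $1\le r<\infty$ on a matrix $A$ with $m>k$ rows. For $1\le\bar k\le k$, let $Q$ be the orthogonal projector onto the first $\bar k$ columns of $U$. Then*

$$
\|A-UU^TA\|_F^2\le\|A-QA\|_F^2\le\kappa\,\|A-A_{\bar k}\|_F^2,\qquad \kappa=\frac{k+r}{k+1-\bar k}.
$$

*If $\bar k<k/r$, then $\kappa\le1+\bar kr/(k-\bar kr)$.*

*Proof.* Let $P$ be the orthogonal projector onto $\bar k$ dominant left singular vectors of $A$. In the notation of step 2, and with $\delta=s_{k+1}^2/r$, one update loses

$$
D_t=B_tB_t^T+a_{t+1}a_{t+1}^T-B_{t+1}B_{t+1}^T=\delta\left(\Pi+(r-1)u_{k+1}u_{k+1}^T\right),
$$

where $\Pi$ is the orthogonal projector onto $u_1,\dots,u_{k+1}$. Therefore $\operatorname{tr}D_t=(k+r)\delta$, while

$$
\operatorname{tr}((I-P)D_t)\ge\delta\operatorname{tr}((I-P)\Pi)\ge(k+1-\bar k)\delta .
$$

The initialization loses nothing, so $D=\sum_tD_t$ equals $AA^T-BB^T$. It is positive semidefinite and satisfies $\operatorname{tr}D\le\kappa\operatorname{tr}((I-P)D)$. Since $QB$ is a best rank-$\bar k$ approximation of $B$ and $\kappa\ge1$,

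$$
\begin{aligned}
\|A-QA\|_F^2&=\|B-QB\|_F^2+\operatorname{tr}((I-Q)D)\\
&\le\|B-PB\|_F^2+\operatorname{tr}D\\
&\le\kappa\left(\|B-PB\|_F^2+\operatorname{tr}((I-P)D)\right)=\kappa\,\|A-PA\|_F^2 .
\end{aligned}
$$

This is the second inequality of the theorem. The first holds because the range of $U$ contains that of $Q$. Finally, $\kappa=1+(\bar k+r-1)/(k+1-\bar k)$, where $\bar k+r-1\le\bar kr$ and $k+1-\bar k>k-\bar kr$. $\square$

The assumption $t_0=k$ amounts to starting from a zero sketch, as Frequent Directions does. It is not explicit in [8, Theorem 2], but that bound can fail without it. Take $k=3$, $\bar k=r=1$, $t_0=4$ and

$$
A=[\,5e_1\ \ 6e_2\ \ 6e_3\ \ 6e_4\ \ 6e_1\ \ e_5\ \ e_6\ \ e_7\,].
$$

The initialization discards $5e_1$, the fifth column reduces the sketch to zero, and the final basis spans $e_5,e_6,e_7$. The squared projection error is $169$, whereas the bound is $\frac32\cdot111=166.5$.

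The other two heuristics, JIT-PCA and BIPCA, combine $g_{\rm ID}$ with randomized filters. For an incoming column $a$ with projection $p$, let $\rho=\|a-p\|$. Let $\mu$ be the smallest singular value of the sketch, and let $\alpha$ be the mean squared norm of the preceding columns. Each filter maintains a counter $c\ge2$ and may *skip* the column, that is, return $p$. The probability of a skip is $1/c$ in BIPCA and $(1-\min(1,\rho^2/\alpha))/c$ in JIT-PCA. If the column is not skipped and $\rho>\mu$, both filters return $a$. Their remaining rules will not be needed.

**Theorem 3.** *Let $M,\bar k,k,t_0$ be as in Theorem 1. On the matrix constructed there, JIT-PCA has $E_{\rm recon}=1$ with probability one. For every $\eta>0$, there is a matrix with $\sigma_{\bar k}/\sigma_{\bar k+1}>M$ on which BIPCA has $E_{\rm recon}=1$ with probability at least $1-\eta$.*

*Proof.* In the induction step for (W), we have $\rho=\|a_{t+1}\|>\|a_t\|$, so $\rho^2>\alpha$ and $\rho>\mu$. Hence JIT-PCA skips with probability zero and returns $a_{t+1}$, and the induction goes through unchanged.

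For BIPCA, choose $L\ge1$ with $kN2^{-L}\le\eta$. Replace each star after the first $t_0$ by a block of $L$ distinct new stars, and scale the longer list by the same rule. The row norms obey the same bounds as before, so the gap and the range of $A_{\bar k}$ are as in Theorem 1. Given the past, each column is skipped with probability at most $1/2$. With probability at least $1-\eta$, therefore, none of the $kN$ blocks is skipped entirely. Fix such a run.

Call a column *accepted* if it is one of the first $t_0$ or is not skipped. We show by induction that (W) holds for the sequence of accepted columns. A star is orthogonal to all earlier columns, and any two occurrences of the same $e_j$ are separated by at least $k$ accepted stars. So each incoming column is orthogonal to the sketch. If it is skipped, then $w=0$ and the sketch is unchanged, except for signs. If it is accepted, then $\rho>\mu$, the filter returns it, and the induction step of Theorem 1 applies. The last $k$ accepted columns are stars, so $E_{\rm recon}=1$. $\square$

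Thus, for none of the three heuristics does a large spectral gap alone guarantee a nontrivial reconstruction bound. This is a worst-case statement, and it is consistent with the good experimental behavior reported in [8].
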